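# A Sharp Noise Threshold for Averaging Unlabeled Copies of a Random Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many noisy, unlabeled copies of a graph are needed to recover their common template. The template is a uniformly random graph on $n$ nodes. Each copy flips every node pair independently with a known probability $(1-\rho)/2$ and is then randomly relabeled. We show that the sample complexity jumps at $\rho^2=4\log n/n$. For fixed $\varepsilon>0$ and $(4+\varepsilon)\log n/n\le\rho^2\le 1/4$ it is $\Theta(\rho^{-2}\log n)$, as with known labels. For $\rho^2\le(4-\varepsilon)\log n/n$ it is
$$(1/\rho^2)^{(2+o(1))\log n/\log\log n}.$$
In this second range the lower bound holds even for approximate recovery, and it is attained by an algorithm that uses node signatures but never matches two graphs. We also prove that statistical query algorithms with subexponentially many queries need quasi-polynomial precision whenever $\rho\le n^{-a}$ for a fixed $a>0$.

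## 1. Introduction

Collections of graphs with a common structure arise in object recognition, shape analysis and the study of biological networks. A basic task is to summarize such a collection by an average graph. When the nodes carry no labels, the usual procedure is to match the graphs and then average their adjacency matrices.

Hu, Rustamov and Guibas [6] point out a circularity here. They would like to tune their node signatures to the average graph, but the average seems to require the matchings that the signatures are meant to supply. They call this a chicken-and-egg problem, tune to a single input graph instead, and leave the computation of representative graphs as a direction for future work.

Our goal is to determine when this circularity can be broken, and at what cost, for noisy copies of a uniformly random graph. The answer depends on whether a copy could be matched to the template if the template were known. With edge correlation $\rho$, this changes at $\rho^2=4\log n/n$. Above that threshold, the missing labels cost only a constant factor in the number of copies. Below it, the template can still be recovered, but the cost is quasi-polynomial. Across the threshold the sample complexity jumps from $\Theta(n)$ to $n^{(2+o(1))\log n/\log\log n}$.

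The analysis has three further consequences. First, averaging is possible at the labeled rate even at noise levels where two copies cannot be told from two unrelated graphs. Second, below the threshold there is almost no room for partial success: the same leading exponent governs weak correlation with the template and exact recovery. Third, our estimator above the threshold uses exhaustive search, and for polynomially small $\rho$ statistical query algorithms cannot replace it efficiently.

Section 2 reviews earlier work, and Section 3 gives the model and the main theorem. Sections 4 and 5 present the two averaging schemes, and Section 6 the lower bounds. Proofs are in the supplementary material at the end.

## 2. Related Work

Jiang et al. [7] studied median graphs, and Kolaczyk et al. [10] studied Fréchet means of unlabeled networks. Josephs et al. [8] recovered a network from unlabeled noisy samples by matching and then averaging. McGregor and Sengupta [13] considered our model, with optional node deletions. Without deletions, they showed that $O(\rho^{-2}\log n)$ samples suffice when $\rho=\omega(n^{-1/8}\log^{3/8}n)$. We extend this rate to the optimal range of $\rho$.

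For two graphs with Gaussian weights, Ganassali [4] and Wu et al. [18, 19] located the matching and detection thresholds at $\rho^2=4\log n/n$. Our truncated second moment follows the method of [18]. Vassaux and Massoulié [17] treated a fixed number of Gaussian graphs. Even and Ganassali [3] allowed the number to grow. They showed that the alignment threshold stops improving at $\rho^2\asymp\log n/n$ in our notation, up to unspecified constants, and they gave a low-degree lower bound for alignment. These works do not determine the cost of estimating the template once alignment is impossible.

More broadly, averaging is an orbit recovery problem. Bandeira et al. [1] related its sample complexity to the degree of invariant polynomials, for fixed dimension and noise tending to infinity. Romanov et al. [16] found a phase transition at the template matching threshold for cyclic shifts in high dimension. Ours is an analogue for graphs, with the sample exponent determined on both sides.

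Several of our tools are borrowed. Subgraph counts were used as node signatures by Barak et al. [2] and Mao et al. [12]. We also use simultaneous diagonalization as in Leurgans et al. [11], Odlyzko's subspace bound [14], and leave-out refinement as in Gao et al. [5].

## 3. The Averaging Threshold

Let $N=\binom n2$ and $\ell=\log n/\log\log n$, with natural logarithms. A graph on $[n]$ is a vector $A\in\{\pm1\}^N$ indexed by node pairs. We also view it as a symmetric matrix with zero diagonal and rows $A_i$. Write $A^\pi_{ij}=A_{\pi(i)\pi(j)}$ for a permutation $\pi$, and $A_S=\prod_{e\in S}A_e$ for a set $S$ of pairs. The *overlap* of two graphs is
$$\operatorname{ov}(A,B)=\max_\pi\langle A^\pi,B\rangle/N,\qquad \langle A,B\rangle=\sum_eA_eB_e .$$

**Definition 1.** The *template* $A$ is uniform on $\{\pm1\}^N$. A *sample* is obtained by flipping each entry of $A$ independently with probability $(1-\rho)/2$ and applying a uniform relabeling. Its law is $P_A$. Samples are independent given $A$, and $\rho\in(0,1]$ is known. Let $m^*$ be the least number of samples from which some estimator returns a graph isomorphic to $A$ with probability at least $1/2$.

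**Theorem 1.** *Fix $\varepsilon\in(0,1)$. The following hold as $n\to\infty$, uniformly in $\rho$.*

1. *If $(4+\varepsilon)\log n/n\le\rho^2\le1/4$, then $m^*=\Theta_\varepsilon(\rho^{-2}\log n)$.*
2. *If $\rho^2\le(4-\varepsilon)\log n/n$, then $\log m^*=(2+o(1))\,\ell\log(1/\rho^2)$.*

Part 1 follows from Theorem 2. Part 2 follows from Theorems 4 and 5, because in its range every factor $n^{o(\ell)}$ is $(1/\rho^2)^{o(\ell)}$.

## 4. Averaging by Matching

In this section we assume $\rho^2\ge(4+\varepsilon)\log n/n$ and set $\gamma=\varepsilon/500$. The scheme has three stages, each using fresh samples. The constant $C$ depends only on $\varepsilon$.

**Rough average.** Let $\hat A$ be a maximum likelihood estimate of $A$ from $\lceil C/\rho^2\rceil$ samples.

We use $\hat A$ to define node signatures. For a sample $Y$ and a set $W$ of one or two nodes, let $Y^{-W}$ be $Y$ with all entries meeting $W$ set to zero. Let $\pi_W$ maximize $\langle Y^{-W},\hat A^\pi\rangle$, with ties broken by a fixed rule. The signature $z_u^W\in\mathbb R^n$ of $u\in W$ is
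$$z_u^W(\pi_W(j))=Y_{uj}\quad(j\notin W),$$
with zeros in the remaining coordinates. Leaving out $W$ makes the noise in the signature independent of the matching.

**Reference signatures.** Take $\lceil C/\rho^2\rceil$ samples. A vector $x\in\{\pm1\}^n$ is *seen* in a sample if some node $u$ has $\langle z_u^{\{u\}},x\rangle\ge(1-5\gamma)\rho n$. It is *accepted* if it is seen in at least half of the samples. Choose a maximal set of accepted vectors at pairwise $\ell_1$ distance greater than $n/2$. With high probability it has exactly $n$ elements $x_1,\dots,x_n$.

**Voting.** An ordered pair $(u,u')$ of nodes of a sample *claims* $(i,j)$ if, for $W=\{u,u'\}$, both $\langle z_u^W,x_i\rangle$ and $\langle z_{u'}^W,x_j\rangle$ are at least $(1-13\gamma)\rho n$. A batch of $\lceil100/\rho^2\rceil$ samples votes with the sign of the sum of $Y_{uu'}$ over all its claims to $(i,j)$. Entry $(i,j)$ of the output is the majority vote of $\lceil10\log n\rceil$ batches.

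**Theorem 2.** *Fix $\varepsilon\in(0,1)$. If $\rho^2\ge(4+\varepsilon)\log n/n$, this scheme uses $O_\varepsilon(\rho^{-2}\log n)$ samples and returns a graph isomorphic to $A$ with probability $1-o(1)$. If $\rho\le1/2$, every estimator using at most $\frac14\rho^{-2}\log n$ samples does so with probability $o(1)$.*

## 5. Averaging without Matching

In this section we construct signatures that are linearly independent across the nodes of the template. We then recover the template from label-free sums of these signatures.

### 5.1. Subgraph Count Signatures

Fix an integer $r\ge3$ and let $K=\lceil n^{1/(r-1)}\rceil$. Given $k$, put $v=\lceil k/\log k\rceil$. Consider the graphs formed by the path $0,1,\dots,v$, rooted at $0$, together with $k-v$ further edges among $1,\dots,v$. They fall into at least
$$\frac1{v!}\binom{\binom{v-1}2}{k-v}=\exp\big((1-o(1))k\log k\big)$$
rooted isomorphism classes. So for some $k=(1+o(1))\ell/(r-1)$ we can choose a family $\mathcal H$ of $K$ pairwise non-isomorphic ones.

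**Definition 2.** For $H\in\mathcal H$, let $c_H(i)=\sum_SA_S$, where $S$ runs over the edge sets of the $M_H$ copies of $H$ in the complete graph that are rooted at $i$. The *short* and *long signatures* of node $i$ are
$$w_i=\Big(\frac{c_H(i)}{\sqrt{KM_H}}\Big)_{H\in\mathcal H},\qquad s_i=\Big(w_i^{\otimes r},\ \sum_jA_{ij}w_j^{\otimes r}\Big)\otimes w_i^{\otimes2}.$$

**Theorem 3.** *With probability $1-o(1)$, the $w_i$ are distinct and the $s_i$ are linearly independent.*

### 5.2. Averaging Scheme

Let $V$ be the integer matrix whose $i$th row is $(1,s_i)$, with the normalizing factors $\sqrt{KM_H}$ omitted. Let $D_H=\operatorname{diag}(c_H(i))_i$. A relabeling only permutes the rows of $V$, so the matrices
$$V^\top V,\qquad V^\top AV,\qquad V^\top D_HV\quad(H\in\mathcal H)\tag{1}$$
do not depend on the labels. Their entries are polynomials in $A$ with unbiased estimates from a single sample. The scheme averages these estimates, rounds them to integers, and extracts $A$ by one diagonalization.

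**Theorem 4.** *Fix $\gamma>0$. For every $\rho\in(0,1]$, a deterministic algorithm returns a graph isomorphic to $A$ with probability $1-o(1)$ from*
$$(1/\rho^2)^{(2+\gamma)\ell}\;n^{O_\gamma(\ell/\log\log n)}$$
*samples. It uses $n^{O_\gamma(\ell/\log\log n)}$ arithmetic operations per sample.*

## 6. General Lower Bounds

A *pattern* is an isomorphism class $H$ of graphs with at most $n$ nodes and no isolated nodes. The empty pattern is included, and $|H|$ denotes the number of edges. The *signed count* of $H$ is $\sum_SA_S$, summed over the copies $S$ of $H$ in the complete graph. Let $T_d(A)$ list the signed counts of all patterns with $|H|\le d$.

### 6.1. Sample Complexity

Below the threshold, a sample carries very little information about $A$ beyond $T_d(A)$. For $d\le(2-\gamma)\ell$, that list has only $o(N)$ bits. Write $\operatorname{Hel}^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$.

**Theorem 5.** *Fix $\varepsilon,\gamma,q\in(0,1)$, and let $\rho^2\le(4-\varepsilon)\log n/n$ with $n$ large. For each integer $0\le d\le2\ell$ there are distributions $Q_t$ on graphs such that*
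$$\mathbb E_A\operatorname{Hel}^2\big(P_A,Q_{T_d(A)}\big)=O\big((\rho^2\log n)^{d+1}\big).\tag{2}$$
*Moreover, every estimator using at most $n^{-2}(1/\rho^2)^{(2-\gamma)\ell}$ samples has overlap at least $q$ with $A$ with probability $o(1)$.*

For $d=0$ the distribution $Q_t$ is uniform. So below the threshold a sample cannot be told from an unrelated graph, even when $A$ is known. Two samples have the joint law of a template and a sample at correlation $\rho^2$. Hence for $\rho=n^{-a}$ with $1/4<a<1/2$, any given two samples look independent, although Theorem 2 applies.

### 6.2. Statistical Queries

A *statistical query* [9] with tolerance $\tau$ is a function $g$ from graphs to $[-1,1]$. It may be answered by any number within $\tau$ of $\mathbb E_{P_A}g$. Estimating such a mean by an empirical average takes about $\tau^{-2}$ samples.

**Theorem 6.** *Fix $a,q\in(0,1)$ and let $\rho\le n^{-a}$. There is a valid way of answering queries with tolerance $\rho^{a\ell/5}$ under which every algorithm making at most $\exp(n^a/2)$ adaptive queries has overlap at least $q$ with $A$ with probability $o(1)$.*

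The scheme of Section 5 makes polynomially many queries, with tolerance $\rho^{O(\ell)}$ in this range. Its tolerance is therefore optimal up to the constant in the exponent.

## 7. Conclusion

For noisy copies of a uniformly random graph, we determined the cost of computing the average graph on both sides of $\rho^2=4\log n/n$. Above the threshold, matching and averaging can be solved together at the labeled rate. Below it, node signatures give the average without any matching, and their quasi-polynomial cost is optimal to leading order in the exponent.

We have not treated the critical window, nor sparse or weighted templates. Our signatures are not spectral, and it would be interesting to know the sample complexity of averaging with the Laplacian signatures of [6] alone.

# Supplementary Material

Throughout, $n$ is large, and $c>0$ is a constant that depends only on the fixed parameters and may change from line to line. We use three standard tools.

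- **Hoeffding's inequality.** A sum of $M$ independent centered variables, each confined to an interval of length 2, exceeds $x\ge0$ with probability at most $e^{-x^2/2M}$.
- **Hypercontractivity** [15, Chapter 9]. For uniform signs and $p\ge2$, we have $\|\sum_Sf_SA_S\|_p^2\le\sum_S(p-1)^{|S|}f_S^2$.
- **Hellinger bounds.** The total variation distance between $P^m$ and $Q^m$ is at most $\sqrt{m\operatorname{Hel}^2(P,Q)}$. Put $\operatorname{Aff}(P,Q)=\sum\sqrt{PQ}$. Then $P^m\{Q^m\ge P^m\}\le\operatorname{Aff}^m$ and $\sum\min(P^m,Q^m)\ge\frac12\operatorname{Aff}^{2m}$.

## A. Proof of Theorem 2

### A.1. Preliminaries

With probability $1-o(1)$, the template has the following two properties.

**(P1)** For all permutations $\pi,\pi'$ and sets $U,U'\subseteq[n]$, we have $|\sum_eA^\pi_eA^{\pi'}_e|\le n^{3/2}\log n$. The sum runs over pairs $e$ with $e\not\subseteq U$, $e\not\subseteq U'$ and $\pi(e)\ne\pi'(e)$.

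**(P2)** $|\langle A_i,A_j\rangle|\le n^{2/3}$ for all $i\ne j$.

For (P1), the links $\{\pi(e),\pi'(e)\}$ form a loopless multigraph of maximum degree 2 on the set of pairs. It splits into three matchings, and within each the products are independent signs. Hoeffding's inequality gives failure probability $e^{-cn\log^2n}$, which suffices for a union bound over $(n!)^24^n$ choices. Property (P2) follows directly from the same inequality. We now fix such an $A$.

Put $\kappa=(1+\varepsilon/8)^{-1/2}$, so that $\kappa^2\rho^2N/2\ge n\log n$. Given permutations $\pi_1,\dots,\pi_J$, define
$$U(\pi)=\{i:\pi(i)\in\{\pi_1(i),\dots,\pi_J(i)\}\},\qquad t(\pi)=\tbinom{|U(\pi)|}2/N .$$

**Lemma 1.** *Fix $\eta>0$, a graph $X$, and $\pi_1,\dots,\pi_J$ with $J=O(1)$. Let $\xi_e$ be independent centered variables, each confined to an interval of length 2. With probability at least $1-e^{-c\rho^2N}$, all $\pi$ satisfy*
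$$\langle\xi,X^\pi\rangle\le\big(\kappa(1-t(\pi))+2\eta\big)\rho N .$$

*Proof.* There are at most $(J+1)^n=e^{o(\rho^2N)}$ choices of $U=U(\pi)$ and $\pi|_U$. Fix one, and write $t=t(\pi)$. The pairs inside $U$ contribute more than $\eta\rho N$ with probability at most $e^{-\eta^2\rho^2N/2}$.

Since $t\le|U|/n$, the number of extensions of $\pi|_U$ is at most $n^{n-|U|}\le\exp(\kappa^2(1-t)\rho^2N/2)$. For each extension, the other $(1-t)N$ pairs contribute more than $(\kappa(1-t)+\eta)\rho N$ with probability at most
$$\exp\big(-\kappa^2(1-t)\rho^2N/2-\kappa\eta\rho^2N\big).$$
A union bound completes the proof. ∎

### A.2. Rough Average

Let $\delta=(1-\kappa)\gamma/7$ and $\eta=(1-\kappa)\delta/4$. Fix any graph $B$ with $\operatorname{ov}(A,B)<1-\delta$.

We choose $\pi_1,\pi_2,\dots$ greedily, with $U(\cdot)$ defined by the permutations chosen so far. If some $\pi$ has $\sum_{e\not\subseteq U(\pi)}B_eA_e^\pi>\eta N$, take it as the next $\pi_j$. Let $X_j$ be $A^{\pi_j}$ with the entries inside that set $U(\pi)$ replaced by zero.

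For $j'<j$, a pair in the support of $X_j$ with $\pi_j(e)=\pi_{j'}(e)$ must have its endpoints swapped, and there are at most $n/2$ such pairs. So (P1) gives $|\langle X_j,X_{j'}\rangle|=o(N)$. After $J$ steps, Cauchy–Schwarz yields
$$J\eta N<\Big\langle B,\sum_jX_j\Big\rangle\le\sqrt{N\,(JN+J^2\,o(N))},$$
so $J\le2/\eta^2$. When the process stops, every $\pi$ satisfies
$$\langle B,A^\pi\rangle\le\big(\min\{t(\pi),1-\delta\}+\eta\big)N .$$

The statistic $\Phi(Y)=\max_\pi\langle Y,A^\pi\rangle$ ignores labels, so under $P_B$ we may write $Y=\rho B+\xi$. By Lemma 1, with probability at least $1-e^{-c\rho^2N}$,
$$\frac{\Phi(Y)}{\rho N}\le\max_{0\le t\le1}\big[\min\{t,1-\delta\}+\kappa(1-t)\big]+3\eta=1-\eta .$$
Under $P_A$, the true relabeling gives $\Phi(Y)>(1-\eta)\rho N$ with probability at least $1-e^{-c\rho^2N}$. Applying Cauchy–Schwarz on this event and on its complement gives $\operatorname{Aff}(P_A,P_B)\le e^{-c\rho^2N}$.

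For large $C$, the likelihood of $B$ therefore reaches that of $A$ with probability at most $4^{-N}$. A union bound over $B$ gives $\operatorname{ov}(\hat A,A)\ge1-\delta$ with probability $1-o(1)$. We condition on such an $\hat A$ and rename the nodes of $A$ so that $\langle\hat A,A\rangle\ge(1-\delta)N$.

### A.3. Signatures

For each fresh sample, condition on its hidden relabeling and name its nodes as in $A$. Fix $W$, and apply Lemma 1 with $X=\hat A$, $J=1$, $\pi_1=\mathrm{id}$ and $\eta=\delta$. By (P1),
$$\langle A^{-W},\hat A^\pi\rangle\le(t(\pi)+\delta+o(1))N .$$
So with probability at least $1-e^{-c\rho^2N}$, every $\pi$ has
$$\langle Y^{-W},\hat A^\pi\rangle\le\big(t(\pi)+\kappa(1-t(\pi))+4\delta\big)\rho N,$$
while the identity scores at least $(1-3\delta)\rho N$. Then $1-t(\pi_W)\le7\delta/(1-\kappa)=\gamma$, so $\pi_W$ moves at most $\gamma n$ nodes. Call $W$ *good* when $\pi_W$ moves at most $\gamma n$ nodes.

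Condition on $Y^{-W}$ with $W$ good. The entries of the signatures $z_u^W$, $u\in W$, are independent. The mean of $z_u^W$ is within $3\gamma\rho n$ of $\rho A_u$ in $\ell_1$ distance. Hence for fixed $x\in\{\pm1\}^n$ and $s>0$, each of the two events
$$\pm\big(\langle z_u^W,x\rangle-\rho\langle A_u,x\rangle\big)\ge(3\gamma+s)\rho n\tag{3}$$
has probability at most $e^{-s^2\rho^2n/2}$.

### A.4. Reference Signatures

If $x$ agrees with $A_i$ outside coordinate $i$, then by (3) it is seen with probability at least $1-e^{-c\rho^2n}$.

Suppose instead that $\langle A_u,x\rangle<(1-9\gamma)n$ for all $u$. By (P2) and Cauchy–Schwarz, at most $2/\gamma^2$ nodes have $\langle A_u,x\rangle\ge\gamma n$. When $\{u\}$ is good, each of these causes $x$ to be seen with probability at most $e^{-\gamma^2\rho^2n/2}$. The other nodes together contribute at most $ne^{-(1-9\gamma)^2\rho^2n/2}\le e^{-\rho^2n/8}$. So $x$ is seen with probability at most $e^{-c\rho^2n}$.

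In either case, for large $C$, the decision on $x$ is wrong with probability at most $4^{-n}$. Thus, with probability $1-o(1)$, every row of $A$ has an accepted completion, and every accepted vector is within $9\gamma n$ of a row in $\ell_1$ distance. Distinct rows are $(1-o(1))n$ apart by (P2). So exactly one vector is selected for each row, and we may index them so that $\|x_i-A_i\|_1\le9\gamma n$.

### A.5. Voting

Fix $i\ne j$ and suppose $W$ is good. By (3), node $i$ passes the test against $x_i$ with probability $1-o(1)$. A node $u\ne i$ has $\langle A_u,x_i\rangle\le10\gamma n$, so it passes with probability at most
$$e^{-(1-26\gamma)^2\rho^2n/2}\le n^{-2}.$$
The two tests of a pair are conditionally independent. A sample therefore contains a false claim to $(i,j)$ with probability at most
$$2n\cdot n^{-2}+n^2\cdot n^{-4}+n^2e^{-c\rho^2N}\le3/n .$$
A batch has $O(n/\log n)$ samples, so it contains a false claim with probability $o(1)$.

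The event that the true pair claims $(i,j)$ is independent of $Y_{ij}$. Its contribution per sample thus has mean $(1-o(1))\rho A_{ij}$ and variance at most 1. By Chebyshev's inequality, a batch votes correctly with probability at least $9/10$. The majority fails with probability at most $n^{-3}$, and a union bound over $(i,j)$ proves the first assertion.

### A.6. Converse

Reveal all relabelings to the estimator. The entries of $A$ are then independent under the posterior. Let $p$ be the Bayes error for one entry. The expected mass of the largest posterior atom is $(1-p)^N$, so the success probability is at most $n!\,(1-p)^N$.

For $\rho\le1/2$ and $m\le\frac14\rho^{-2}\log n$, the Hellinger bounds give $p\ge\frac14(1-\rho^2)^m\ge\frac14n^{-1/2}$. Hence $n!\,(1-p)^N\to0$. ∎

## B. Proof of Theorem 3

Let $G_{ij}=\langle w_i,w_j\rangle$, $\alpha=1/(4r^2)$ and $\theta=K^{-1/2}n^\alpha$.

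**Lemma 2.** *With probability $1-o(1)$, we have $|G_{ij}-\delta_{ij}|\le\theta$ for all $i,j$.*

*Proof.* The expectation of $c_H(i)c_H(j)c_{H'}(i)c_{H'}(j)$ counts the quadruples of rooted copies that cover every pair an even number of times. Call a node of their union *free* if it is not $i$ or $j$. Each free node lies in at least two copies, so there are at most $2v$ free nodes.

At most $n^{2v-1}(2v+1)^{4v}$ quadruples have fewer than $2v$ free nodes. We have $M_HM_{H'}\ge(n-v)^{2v}/(v!)^2$ and $v\log v=o(\log n)$. So this number is at most $n^{-1+o(1)}M_HM_{H'}$.

If there are exactly $2v$ free nodes, then every non-root node of every copy is free and lies in exactly two copies. Two copies sharing a free node have the same edges at that node. Their non-root parts are connected, so the two copies coincide, and so do their roots. The quadruple thus consists of two identical pairs. There are at most $M_H^2\mathbf 1_{H=H'}$ such quadruples if $i\ne j$, and at most $M_HM_{H'}(1+2\cdot\mathbf 1_{H=H'})$ if $i=j$.

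Since $\mathbb EG_{ii}=1$ and $K\le\sqrt n+1$, it follows that $\mathbb E(G_{ij}-\delta_{ij})^2\le3/K$. This polynomial has degree at most $2k$. For $p=3/\alpha$, its $L^p$ norm is therefore at most $p^k\sqrt{3/K}=n^{o(1)}K^{-1/2}$. Markov's inequality and a union bound finish the proof. ∎

Assume the conclusion of Lemma 2. Then the $w_i$ are distinct. We show that the Gram matrix of the $s_i$ is nonsingular by shrinking a kernel in three steps. The symbol $\circ$ denotes the entrywise product.

**Step 1.** The vectors $w_i^{\otimes r}$ have Gram matrix $\Gamma=G^{\circ r}$. Each row of $I-\Gamma$ has squared norm at most $n\theta^{2r}+O(\theta^2)=o(1)$. Let $P$ be the orthogonal projection onto $R=\ker\Gamma$. Every $x\in R$ satisfies $x=(I-\Gamma)x$, so $P_{ii}\le1/5$ for all $i$. In particular $\dim R\le n/5$.

**Step 2.** Let $b'=\lceil K\log^3n\rceil$. We claim that, with probability $1-o(1)$, the space $R'=\{x\in R:Ax\in R\}$ has dimension less than $b'$.

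First let $R$ be any deterministic subspace of dimension $b\le n/5$. Choose a set $E$ of $b$ coordinates onto which $R$ projects bijectively, and let $\bar E$ be its complement. Take the basis $x^{(a)}$, $a\in E$, of $R$ that restricts to the standard basis on $E$. Given $A_{\bar E\bar E}$, the vectors
$$(Ax^{(a)})_{\bar E}=A_{\bar Ea}+A_{\bar E\bar E}\,x^{(a)}_{\bar E}$$
are independent, and each is uniform on a translate of $\{\pm1\}^{\bar E}$.

If $\dim R'\ge b'$, then at least $b'$ of these vectors lie in the span of their predecessors and the projection of $R$ onto $\bar E$. Such a span has dimension at most $2b$. It projects injectively onto some set of at most $2b$ coordinates, so it contains at most $2^{2b}$ points of a translated cube. Therefore
$$\Pr(\dim R'\ge b')\le\tbinom b{b'}2^{(3b-n)b'}\le2^{-b'n/5}.$$

The actual space $R$ is a function of the $nK$ integers $c_H(i)\in[-n^v,n^v]$. It thus belongs to a deterministic list of at most $\exp(nK\log^2n)$ subspaces. A union bound over those of dimension at most $n/5$ proves the claim.

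**Step 3.** The Gram matrix of the $s_i$ is $(\Gamma+A\Gamma A)\circ G^{\circ2}$, and the kernel of $\Gamma+A\Gamma A$ is $R'$. Let $P'$ be the orthogonal projection onto $R'$. Then $\Gamma+A\Gamma A\succeq\mu(I-P')$ for some $\mu>0$. By the Schur product theorem, it suffices to show that $(I-P')\circ G^{\circ2}$ is positive definite.

Since $P'\preceq P$, the diagonal entries of this matrix are at least $\frac45(1-\theta)^2$. Its off-diagonal part has Frobenius norm at most $\theta^2\|P'\|_F\le\theta^2\sqrt{b'}=o(1)$. ∎

## C. Proof of Theorem 4

Choose $r$ with $(2r+5)/(r-1)<2+\gamma$. Each of the $n^{O(1)}$ entries $g$ of the matrices (1) is a sum of at most
$$\Lambda=n^{(2r+5)v+4}=n^{O(\ell/\log\log n)}$$
monomials in $A$. Their degree is at most $d=(2r+5)k+2\le(2+\gamma)\ell$.

Using $A_e^2=1$, write $g(A)=\sum_Sg_SA_S$ with $\sum_S|g_S|\le\Lambda$. Define
$$\tilde g(Y)=\sum_Sg_S\rho^{-|S|}Y_S .$$
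Because $g$ ignores labels, $\mathbb E_{P_A}\tilde g=g(A)$. Also $|\tilde g|\le\Lambda\rho^{-d}$. Averaging over $\lceil n\Lambda^2\rho^{-2d}\rceil$ samples and rounding therefore gives the integer $g(A)$, except with probability $2e^{-n/8}$. This takes $\Lambda n^{O(1)}$ operations per sample for all entries together.

Now assume that (1) is known and that the conclusion of Theorem 3 holds. From $V^\top V$, select $n$ independent columns of $V$, beginning with the all-ones column. They form an invertible matrix $V_0$. Enumerate $\mathcal H=\{H_1,\dots,H_K\}$ and put $D=\sum_j(3n^v)^jD_{H_j}$. The diagonal entries of $D$ are distinct integers, because the $w_i$ are distinct. From (1) we can compute
$$(V_0^\top V_0)^{-1}V_0^\top DV_0=V_0^{-1}DV_0 .$$

The left eigenvectors of this matrix, scaled to have first entry 1, are the rows of $V_0$. We thus obtain $\Pi V_0$ for some permutation matrix $\Pi$, and then
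$$(\Pi V_0)^{-\top}(V_0^\top AV_0)(\Pi V_0)^{-1}=\Pi A\Pi^\top .$$
These steps take polynomial time in exact rational arithmetic. ∎

## D. Proof of Theorem 5

### D.1. Expansion in Patterns

Let $\chi_H$ be the signed count of $H$ divided by the square root of its number of copies. These functions are orthonormal under the uniform measure. A pattern with $k$ edges has at most $2k$ nodes, so the number $\nu_k$ of such patterns satisfies
$$\nu_k\le\binom{\binom{2k}2}{k}\le(2ek)^k .$$
For $d\le2\ell$ we have $2e(d+1)\le\log n$. Each entry of $T_d$ is an integer of size at most $N^d$. Hence the range $\mathcal T_d$ of $T_d$ satisfies
$$\log|\mathcal T_d|\le(\log n)^{d+3}.\tag{4}$$

Let $A$ and $y$ be independent and uniform. For a symmetric function $F(z)=\sum_Sf_{|S|}z_S$ on $\{\pm1\}^N$, put
$$\mathcal LF(A,y)=\mathbb E_\pi F(A^\pi\circ y)=\sum_Hf_{|H|}\chi_H(A)\chi_H(y).$$
Then $\|\mathcal LF\|_1\le\|F\|_1$ and $\|\mathcal LF\|_2^2=\sum_kf_k^2\nu_k$.

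Let $F_\rho(z)=\prod_e(1+\rho z_e)$. The density of $P_A$ with respect to the uniform measure is $L=\mathcal LF_\rho$. Let $L_d$ be the part of $L$ with $|H|\le d$, and put $\beta=(\rho^2\log n)^{d+1}$.

### D.2. Truncation

Set $c_0=\varepsilon/16$, $\sigma^2=(4-\varepsilon/2)\log n/n$ and $b=(1+c_0/2)\sigma N$. Define
$$F'(z)=F_\sigma(z)\,\mathbf 1\Big\{\sum_ez_e\le b\Big\}.$$
By Hoeffding's inequality, $\zeta=\|F_\sigma-F'\|_1\le e^{-cn\log n}$.

**Lemma 3.** $\|\mathcal LF'\|_2^2\le\exp\big(n^{1-c_0}+O(\log^2n)\big)$.

*Proof.* We have $\|\mathcal LF'\|_2^2=\mathbb E_\pi\mathbb E_{A,y}\,F'(A\circ y)F'(A^\pi\circ y)$. Fix $\pi$ with $f=un$ fixed points. Put $h=\operatorname{artanh}\sigma$ and $s=\sigma/(1+u^2)\le h$. Then
$$F'(z)\le(1-\sigma^2)^{N/2}\,e^{(h-s)b}\exp\Big(s\sum_ez_e\Big).$$
Averaging first over $y$ and then over $A$ gives
$$\mathbb E\exp\big(s\langle A+A^\pi,y\rangle\big)=(\cosh s)^{2N}\prod_O\big(1+(\tanh s)^{2|O|}\big),$$
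where $O$ runs over the orbits of $\pi$ on pairs.

At most $u^2N+n/2$ orbits are singletons, and at most $N/2$ are longer. Also $h-\sigma=O(\sigma^3)$ and $\sigma^4N=O(\log^2n)$. Up to an additive $O(\log^2n)$, the logarithm of the inner expectation is therefore at most
$$-\sigma^2N+2(\sigma-s)b+s^2N(1+u^2)=(1+c_0)\,\sigma^2N\,\frac{u^2}{1+u^2}.$$
Since $u^2/(1+u^2)\le u/2$ and $\sigma^2N\le2(1-2c_0)n\log n$, this is at most $(1-c_0)f\log n$.

A uniform permutation has $f$ fixed points with probability at most $1/f!$. The lemma follows from $\sum_fn^{(1-c_0)f}/f!\le\exp(n^{1-c_0})$. ∎

**Lemma 4.** *We can write $L-L_d=R_1+R_2$ with $\|R_1\|_1\le\beta$ and $\|R_2\|_2^2=O(\beta)$.*

*Proof.* If $k_0\rho^2=o(1)$, consecutive terms of the second sum below have ratio at most $1/2$. Hence
$$\sum_{d<k\le k_0}\rho^{2k}\nu_k\le\sum_{d<k\le k_0}(2ek\rho^2)^k\le2\beta.\tag{5}$$
When $\rho\le n^{-2}$, it suffices to take $k_0=N$ and $R_1=0$.

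Otherwise $\beta\ge e^{-\log^2n}$. Put $k_0=\lceil n^{1-c_0/2}\rceil$ and $\tau=\rho/\sigma$, so that $\tau\le1-c$. Let $\mathcal N_\tau$ be the noise operator, which multiplies the coefficient of $z_S$ by $\tau^{|S|}$. It is a contraction on $L^1$, and $F_\rho=\mathcal N_\tau F_\sigma$. Set
$$R_1=\mathcal L\mathcal N_\tau(F_\sigma-F'),\qquad R_2=\mathcal L\mathcal N_\tau F'-L_d .$$
Then $\|R_1\|_1\le\zeta\le\beta$.

The level-$k$ coefficient of $\mathcal N_\tau F'$ differs from $\rho^k$ by at most $\zeta$. Using this for $k\le k_0$, and the damping factor $\tau^k$ for $k>k_0$, we obtain
$$\|R_2\|_2^2\le2\sum_{d<k\le k_0}\rho^{2k}\nu_k+2\zeta^2\sum_{k\le k_0}\nu_k+\tau^{2k_0}\|\mathcal LF'\|_2^2 .$$
The first term is at most $4\beta$ by (5). The second is at most $e^{-cn\log n}$, because $\sum_{k\le k_0}\nu_k=e^{o(n)}$. The third is at most $e^{-ck_0}$ by Lemma 3. Both of these last bounds are smaller than $\beta$. ∎

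### D.3. Proof of (2)

Let $R_3=(\frac12-L_d)_+$ and $\tilde L=L_d+R_3\ge\frac12$. The function $\tilde L$ depends on $A$ only through $T_d(A)$. Let $Q_{T_d(A)}$ be the distribution with density proportional to $\tilde L(A,\cdot)$.

Take $p=4(d+1)$. The level-$k$ part of $L_d$ has degree $2k$ in $(A,y)$, so hypercontractivity gives
$$\|L_d-1\|_p\le\sum_{k=1}^d(p\rho)^k\sqrt{\nu_k}\le2p\rho\sqrt{\log n}.$$
Since $R_3\le(2|L_d-1|)^p$, we get $\|R_3\|_1\le(4p\rho\sqrt{\log n})^p\le\rho^{p/2}\le\beta$.

Put $\psi(x)=\min\{|x|,2x^2\}$. Then $(\sqrt L-\sqrt{\tilde L})^2\le\psi(L-\tilde L)$. Comparing $|x|$ with $|x'|$ shows that $\psi(x+x')\le2|x|+8x'^2$. As $L-\tilde L=(R_1-R_3)+R_2$, Lemma 4 gives
$$\mathbb E\big(\sqrt L-\sqrt{\tilde L}\big)^2\le2\|R_1\|_1+2\|R_3\|_1+8\|R_2\|_2^2=O(\beta).$$
For each $A$, the function $\sqrt L$ is a unit vector in $L^2(y)$. Normalizing $\sqrt{\tilde L}$ therefore at most doubles its distance from $\sqrt L$. This proves (2).

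### D.4. Estimation

Take $d=\lfloor(2-\gamma)\ell\rfloor$ and $m\le n^{-2}(1/\rho^2)^{(2-\gamma)\ell}$. Then $m\beta\le n^{-\gamma}\log n$. By (2), drawing the samples from $Q_{T_d(A)}$ instead of $P_A$ changes the success probability by $O(\sqrt{m\beta})=o(1)$.

For a fixed graph $B$, Hoeffding's inequality gives $\Pr(\operatorname{ov}(A,B)\ge q)\le n!\,e^{-q^2N/2}$. After the replacement, the law of the output depends on $A$ only through $T_d(A)$. Summing over the values of $T_d$ bounds the success probability by
$$|\mathcal T_d|\;n!\;e^{-q^2N/2}.\tag{6}$$
By (4), $\log|\mathcal T_d|\le n^{2-\gamma}\log^3n$, so (6) tends to zero. ∎

## E. Proof of Theorem 6

Take $d=\lfloor a\ell/2\rfloor$ and $p=n^a\le1/\rho$. For a query $g$, let $\hat g(H)=\mathbb E_y\,g(y)\chi_H(y)$. Then $\sum_H\hat g(H)^2\le1$ and
$$\mathbb E_{P_A}g=\sum_H\rho^{|H|}\hat g(H)\chi_H(A)=g^{\le}(A)+g^{>}(A),$$
where the two parts have $|H|\le d$ and $|H|>d$ respectively. The oracle answers $g^\le(A)$ when that answer is valid, and the exact mean otherwise.

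Hypercontractivity gives $\|g^>\|_p^2\le(p\rho^2)^{d+1}\le\rho^{d+1}$. Since $e\rho^{(d+1)/2}\le\rho^{a\ell/5}$, Markov's inequality shows that for a fixed query the answer $g^\le(A)$ is invalid with probability at most $e^{-p}$.

Fix the random choices of the algorithm. The answers $g^\le(A)$ depend only on $T_d(A)$. Each value in $\mathcal T_d$ thus determines one run, with at most $e^{p/2}$ queries and one output. By (4), $\log|\mathcal T_d|\le n^{a/2}\log^3n=o(p)$. So with probability $1-o(1)$, the answer $g^\le(A)$ is valid for every query in every one of these runs.

On that event, the output is one of at most $|\mathcal T_d|$ fixed graphs. The probability that one of them has overlap at least $q$ with $A$ is bounded by (6), which tends to zero. ∎
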